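# Simpler Proofs for Block-Level Sampling in Statistics Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chaudhuri, Das and Srivastava proved three theorems about statistics computed from sampled disk blocks. We give short, self-contained proofs of all three. The main one is a lower bound for distinct-value estimation. An estimator that reads at most $R\le N/2$ of $N$ blocks, each holding $b$ tuples, has ratio error above $\frac12\sqrt{Nb/R}$ with probability at least $1/3$ on some table. We replace the imported probability estimate in its proof by a pigeonhole count in the style of Nisan. The count covers adaptive and randomized estimators, and gives a bound for every $R<N$. We also derive the expected squared cross-validation error, for fixed bucket separators, by swapping two blocks. Finally, we prove the bias identity for COLLAPSE, for linear estimators under Bernoulli sampling, without computing any probability.

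## 1. INTRODUCTION

A database system reads data a block at a time, so it is cheaper to sample blocks than tuples. However, tuples that share a block may be strongly correlated. Chaudhuri, Das and Srivastava [3] analyzed the effect of this correlation in three theorems, whose numbering we keep.

They do not name a main theorem. We take it to be the lower bound, Theorem 3, which has the most substantial proof. Since Theorems 1 and 2 justify their two algorithms, we reprove these as well.

For histograms with fixed separators, the proof of Theorem 1 in [3] finds the mean and variance of each bucket count and quotes a sampling theorem [4]. We use a symmetry between the two samples instead. This also gives an exact formula for sampling without replacement, a case that [3] treats as an approximation.

For linear distinct-value estimators under Bernoulli sampling, the proof of Theorem 2 in [3] goes through a lemma that evaluates binomial sums. We observe that the two sampling schemes are the same experiment on any one value, so nothing needs evaluating.

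The proof of Theorem 3 in [3] reviews a tuple-level lower bound, imports its key estimate from [2], and repeats the argument for blocks. That estimate bounds the chance that a sequence of reads avoids a randomly placed set. We need only the fact that **$R$ reads touch at most $R$ of $m$ disjoint groups of blocks**.

Section 2 discusses earlier work. Section 3 treats histograms, Section 4 treats distinct values, and Section 5 concludes.

## 2. RELATED WORK

The only proofs of the three block-level theorems that we know are those in [3]. Our hard tables are the ones used there, which in turn follow Charikar et al. [2]. The step of comparing one answer against two distinct-value counts also comes from [2].

Hiding a change in one of many disjoint groups is the idea behind Nisan's block-sensitivity bound for randomized decision trees [5]. Bar-Yossef, Kumar and Sivakumar [1] adapted block sensitivity to sampling algorithms and also obtained the tuple-level lower bound; see [8] for an account of this bound. We describe the methods of [1, 2, 5] from memory. Our proof of Theorem 3 applies Nisan's idea to block reads in the form of a single counting inequality. We claim a simpler proof of the block-level theorem, but not a new method or a simplification of Nisan's.

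Swapping observations between two samples is a standard symmetrization device, going back to Vapnik and Chervonenkis [7]. The variance of a difference of means under a random split is classical [6]. Writing a linear estimator as a sum over values is also standard [8]. Our proof of Theorem 2 combines this with an independence observation already present inside Lemma 1 of [3], and is best regarded as a shortening of that proof.

## 3. HISTOGRAM CONSTRUCTION

### 3.1 Preliminaries

A table has $N$ blocks of $b$ tuples each, and $n=Nb$ tuples in all. As in [3], the $k$ buckets of the histogram are fixed in advance. Let $a_{ij}$ be the fraction of block $j$ that falls in bucket $i$. Let $\sigma_i^2$ be the variance of $a_{i1},\dots,a_{iN}$, that is,

$$\sigma_i^2=\frac{1}{2N^2}\sum_{j,j'}(a_{ij}-a_{ij'})^2. \tag{1}$$

Draw $2r/b$ blocks uniformly at random. The first $r/b$ form the sample $S_1$, and the rest form $S_2$. If bucket $i$ receives $\tilde n_i$ tuples of $S_1$ and $\tilde m_i$ tuples of $S_2$, the cross-validation error is defined by

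$$(\Delta^{CV}_{var})^2=\frac{k}{r^2}\sum_{i=1}^k(\tilde n_i-\tilde m_i)^2. \tag{2}$$

### 3.2 Formal Analysis

**THEOREM 1.** *For fixed buckets and blocks drawn with replacement,*

$$E[(\Delta^{CV}_{var})^2]=\frac{2kb}{r}\sum_{i=1}^k\sigma_i^2 .$$

*If the $2r/b\le N$ blocks are drawn without replacement, the right side is multiplied by $N/(N-1)$.*

PROOF. Fix a bucket $i$. Let $Z_t$ be its count in the $t$-th block of $S_1$ minus its count in the $t$-th block of $S_2$. Swapping these two blocks preserves the distribution of the draws, negates $Z_t$, and fixes every other $Z_u$. Hence $E[Z_tZ_u]=0$ for $u\ne t$, and by (1),

$$E[(\tilde n_i-\tilde m_i)^2]=\frac rb\,E[Z_1^2]=\frac rb\cdot 2b^2\sigma_i^2 .$$

Substitute this in (2). Without replacement, the only change is that $E[Z_1^2]$ averages over the $N(N-1)$ pairs $j\neq j'$ instead of all $N^2$ pairs, and the omitted terms are zero. □

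## 4. DISTINCT VALUE ESTIMATION

### 4.1 Problem Formulation

Let $D$ be the number of distinct values in the table, and let $\hat D$ be an estimate of it. The *bias* is $|E[\hat D]-D|$. For $\hat D>0$, the *ratio error* is $\max\{\hat D/D,\,D/\hat D\}$.

Let $f_i$ be the number of values that occur exactly $i$ times in a sample. An estimator is *linear* if $\hat D=\sum_{i\ge1}c_if_i$, where the coefficients depend only on the sampling fraction $q$. In *Bernoulli sampling*, each unit (a block or a tuple) is kept according to its own independent coin, with probability $q$.

### 4.2 Bias of COLLAPSE

To *collapse* a block is to keep one copy of each value in it. Collapsing every block of $T$ gives a table $T_{coll}$ with the same $D$. The COLLAPSE method of [3] samples blocks of $T$, collapses them, and applies an estimator to the result. Equivalently, it applies the estimator to a block-level sample of $T_{coll}$.

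Write $\mathcal B_{coll}(T,q)$ for the bias of this method. Write $\mathcal B(T_{coll},q)$ for the bias of the same estimator on a tuple-level sample of $T_{coll}$.

**THEOREM 2.** *For every linear estimator under Bernoulli sampling, $\mathcal B(T_{coll},q)=\mathcal B_{coll}(T,q)$.*

PROOF. Put $c_0=0$. Then $\hat D=\sum_v c_{X_v}$, where $X_v$ counts the sampled copies of the value $v$. No block of $T_{coll}$ contains $v$ twice, so each copy of $v$ has a coin of its own, whether coins are tossed per block or per tuple. Thus each term has the same expectation under both schemes, and so does $\hat D$. □

### 4.3 Lower Bound on Error

In the rest of this section, an estimator is any procedure that reads at most $R\ge1$ blocks and returns a positive number. It may know $N$ and $b$, toss coins, and choose each block after seeing the earlier ones.

Theorem 3 of [3] says that no such estimator can guarantee, with high probability on all tables, a ratio error of smaller order than $\sqrt{Nb/R}$. We prove it with explicit constants.

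**THEOREM 3.** *Let $m$ be an integer with $R<m\le N$, and let $\ell=\lfloor N/m\rfloor$. Every estimator has, on some table, ratio error at least $\sqrt{\ell b+1}$ with probability at least $(m-R)/(2m-R)$.*

PROOF. Let $T_0$ hold the same value in every tuple. Choose $m$ disjoint groups of $\ell$ blocks. Obtain $T_i$ from $T_0$ by overwriting group $i$ with $\ell b$ new values, all different. Since $m\ge2$, the old value survives, so $T_i$ has $M=\ell b+1$ distinct values. Let $F_i$ be $1$ if the error on $T_i$ is at least $\sqrt M$, and $0$ otherwise.

Fix the estimator's coins. Its run on $T_0$ returns some $\alpha$ and leaves at least $m-R$ groups unread. If group $i$ is unread, the run on $T_i$ is identical and also returns $\alpha$. The errors on $T_0$ and $T_i$ are then at least $\alpha$ and $M/\alpha$, so $F_0=1$ or $F_i=1$. Therefore

$$(m-R)F_0+F_1+\dots+F_m\ \ge\ m-R .$$

Average over the coins. The coefficients on the left sum to $2m-R$, so some $E[F_i]$ is at least $(m-R)/(2m-R)$. □

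Two choices of $m$ give the bound in the form stated in [3]:

- **For $R\le N/2$**, take $m=2R$. Then $\ell\ge N/(4R)$, so the error exceeds $\frac12\sqrt{Nb/R}$ with probability at least $1/3$.
- **For $N/2<R<N$**, take $m=N$. The error is at least $\sqrt{b+1}>\sqrt{Nb/(2R)}$ with probability at least $(N-R)/(2N-R)$. This probability is at least $\varepsilon/(1+\varepsilon)$ whenever $R\le(1-\varepsilon)N$.

The statement in [3] leaves the range of $R$ implicit, but the probability must decay as $R$ approaches $N$. For $R=N$, a full scan is exact. For $R=N-1$, consider skipping one random block and reporting the number of values seen. The error exceeds $2$ only if more than half of the values occur solely in the skipped block. At most one block has this property, so the probability is at most $1/N$.

### 4.4 Dependence on the Probability

The proof in [3], though not the theorem's statement, also relates the error to a probability parameter $\gamma$. We recover this relation for completeness. The calculation is that of [2], with the overwritten blocks revealed one at a time in place of the reads, and we do not claim that it is substantially simpler. Theorem 3 does not depend on it.

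**THEOREM 4.** *Let $R<N$ and $e^{-R}\le\gamma<1$, and let $\ell$ be an integer with*

$$1\le \ell\le\frac{N-R}{2R}\ln\frac1\gamma .$$

*Every estimator has, on some table, ratio error at least $\sqrt{\ell b+1}$ with probability at least $\gamma/(1+\gamma)$. If its answer on the constant table $T_0$ does not depend on its coins, the probability is at least $\gamma$.*

PROOF. Say that the estimator *fails* if its error is at least $\sqrt{\ell b+1}$. Overwrite $\ell$ blocks of $T_0$ with new distinct values, drawing the blocks uniformly without replacement. Note that $\ell\le(N-R)/2$, because $\gamma\ge e^{-R}$.

Fix the coins, and let $Q$ be a set of $R$ blocks containing those read on $T_0$. As long as the draws have avoided $Q$, some number $u\ge(N-R)/2$ of blocks outside $Q$ remain. The next draw then avoids $Q$ with probability

$$\frac1{1+R/u}\ \ge\ e^{-R/u}\ \ge\ e^{-2R/(N-R)} .$$

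So all $\ell$ draws avoid $Q$ with probability at least $\gamma$. In that event the two runs are identical, and as in Theorem 3, at least one of them fails.

Let $\delta$ be the failure probability on $T_0$. Averaging over the coins and the draws, some overwritten table has failure probability at least $\gamma(1-\delta)$. Now $\max\{\delta,\gamma(1-\delta)\}\ge\gamma/(1+\gamma)$. If the answer on $T_0$ is fixed, then $\delta\in\{0,1\}$ and the maximum is at least $\gamma$. □

Some lower limit on $\gamma$ is needed, since $\ell$ cannot exceed $N$. The fixed-answer condition is used implicitly in [3], where the output on an all-constant sample is treated as a single number. It cannot simply be dropped. An estimator that answers $n^{1/4}$ or $n^{3/4}$ on a fair coin has error at most $n^{1/4}$ with probability at least $1/2$ on every table. This would contradict the conclusion with probability $\gamma$ for $R=1$, $\gamma=0.6$, the largest allowed $\ell$, and large $N$.

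## 5. CONCLUSIONS

Each theorem of [3] follows from one elementary observation. Swapping a pair of blocks cancels the cross terms in the cross-validation error. After collapsing, a single value is sampled in the same way by blocks as by tuples. An estimator with $R$ reads leaves at least half of $2R$ disjoint groups unread. The last observation replaces the probability estimate that the original lower bound imported, which is needed only for the finer dependence on $\gamma$.
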